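\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{geometry}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bd}{{\bf d}}
\newenvironment{pf}[1][Proof]{\par\noindent{\it #1}\ }{\hfill$\Box$\par\bigskip}

\title{The limit of cyclic coordinatewise $\ell_1$ minimization\\ is EXPTIME-complete to approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the lasso objective has many minimizers, cyclic coordinatewise minimization (CCM) is known to converge to one of them. It therefore defines an estimator and a selected model. We determine how hard it is to say which minimizer is chosen. For CCM started at zero and run in exact arithmetic, approximating one coefficient of the limit to within a small absolute constant is EXPTIME-complete. On rational data of bit size $L$, time $2^{O(L)}$ suffices, and no deterministic algorithm has worst-case running time $2^{o(L)}$, although some minimizer can always be found in polynomial time. The lower bound is unconditional and follows from a simulation theorem. For any fixed Turing machine running for $T$ steps on $k$-bit inputs, we construct a design with $O(k+\log T)$ predictors on which CCM reads the input from the response, and selects a designated predictor exactly when the machine accepts. The design is sparse, its columns have unit length, and its non-zero singular values lie between two constants. The outcome survives arbitrary perturbations of small constant size in every entry of the response; the design itself must be exact. Consequently, no efficiently computable tie-breaking rule describes the limit on all instances, even approximately.
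\end{abstract}

\section{Introduction}

\noindent
Let $E$ be an $m\times n$ matrix whose columns $E_{\cdot 1},\cdots,E_{\cdot n}$ are non-zero, let $\by\in\mathbb{R}^m$, and let $\lambda>0$. The lasso problem is
\begin{equation}\label{lasso}
\mbox{Minimize } f(\bx)=\frac12\|\by-E\bx\|^2+\lambda\sum_{j=1}^n|x_j| \mbox{ over } \bx\in\mathbb{R}^n.
\end{equation}
Denote its set of solutions by $\mathcal{X}^*$. A standard way to solve (\ref{lasso}) is cyclic coordinatewise minimization (CCM), which minimizes $f$ over $x_1,\cdots,x_n$ in turn and then repeats \cite{FHT}. If $m<n$, the set $\mathcal{X}^*$ can contain points with different supports. Since the support is the selected model, convergence of the objective values then leaves the statistical output undetermined. For this reason Khare and Rajaratnam \cite{KR} studied the iterates themselves. They proved that the iterates converge to a single minimizer $\bx^\infty$, for a class of $\ell_1$-penalized objectives which includes (\ref{lasso}).

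Their theorem makes $\bx^\infty$ a well-defined estimator, and raises the question of what this estimator is. For some algorithms the question has a simple answer. Gradient descent for least squares, started at zero, finds the solution of smallest Euclidean norm; see \cite{GLSS} for other descriptions of this kind. Three features of (\ref{lasso}) suggest that $\bx^\infty$ should be tractable too.
\begin{enumerate}
\item The set $\mathcal{X}^*$ is a polytope, and a point of it can be found in polynomial time \cite{KTK}.
\item The coordinates interact only through the symmetric positive semi-definite matrix $E^TE$.
\item No update increases $f$, and the iterates converge at a linear rate.
\end{enumerate}
We show that, in spite of this, the choice of $\bx^\infty$ within $\mathcal{X}^*$ can encode an arbitrary exponential-time computation. We first review the related work.

Luo and Tseng \cite{LT} proved linear convergence of coordinate descent for smooth composite objectives under box constraints, without assuming a unique solution. Wang and Lin \cite{WL} obtained global rates from Hoffman's error bound \cite{Hoffman}. Our upper bound follows their approach, with attention to the bit size of the constants. Tibshirani \cite{Tib} described $\mathcal{X}^*$, and showed that it is almost surely a single point when the entries of $E$ have a joint density. Klopfenstein et al.\ \cite{KBGSV} proved that CCM identifies the support of its limit in finite time under a non-degeneracy condition. These results do not locate $\bx^\infty$ when $\mathcal{X}^*$ is not a singleton.

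Mairal and Yu \cite{MY} showed that the lasso path can have exponentially many pieces. This limits path-following methods, but does not make any solution hard to compute. Bastounis, Cucker and Hansen \cite{BCH} studied obstructions to computing lasso supports when the data are known only approximately. In our lower bound the data are rational and known exactly.

Questions about the path of the simplex method can be NP-hard or PSPACE-complete \cite{APR,DS,FS}, and Chatziafratis, Roughgarden and Wang \cite{CRW} proved PSPACE-hardness for online gradient descent. Such results exclude efficient prediction under an unproved hypothesis. Hardness for EXPTIME, the class of problems solvable in deterministic time $2^{\mathrm{poly}}$, excludes it unconditionally.

Our construction borrows three ideas. The encoding of a Turing machine by a piecewise linear recursion is due to Siegelmann and Sontag \cite{SS}. Driving a symmetric network by a built-in clock of exponential duration goes back to Orponen's work on discrete Hopfield nets \cite{Orponen}. Gamarnik and Katz \cite{GK} simulated counter machines by reflected dynamics in an orthant, with a non-symmetric reflection matrix. Here the couplings, the clock and the amplification must all come from one convex least squares objective, and the answer must remain visible in the limit at constant scale.

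The results concern the squared error loss, a fixed update order, the starting point zero and exact arithmetic. The hard designs are specially constructed, CCM takes exponentially many sweeps on them, and we do not optimize the constants. Some special structure is unavoidable, since a random perturbation of $E$ makes the minimizer unique \cite{Tib}. No such precision is needed in the response.

Section \ref{sec:summary} states the main theorems. Section \ref{sec:registers} shows how CCM can realize a network with one-way connections, and Section \ref{sec:simulation} builds the network that simulates a Turing machine. Section \ref{sec:complexity} proves the complexity bounds. Section \ref{sec:applications} applies them to implicit regularization and to the comparison of cyclic and random update orders.

\section{Summary of main results}\label{sec:summary}

\noindent
Write $t_+=\max(t,0)$, applied entrywise to vectors, and $S_\lambda(t)=\mathrm{sign}(t)(|t|-\lambda)_+$. We study the following iteration.

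\bigskip
\noindent
{\bf Algorithm 1} (Cyclic coordinatewise minimization for $f$)
\begin{enumerate}
\item Put $\bx=\bx^0={\bf 0}$.
\item In sweep $r=1,2,\cdots$, perform for $j=1,\cdots,n$ the update
$$
x_j\leftarrow \|E_{\cdot j}\|^{-2}\,S_\lambda\!\left(\|E_{\cdot j}\|^2x_j+E_{\cdot j}^T(\by-E\bx)\right),
$$
and let $\bx^r$ be the value of $\bx$ at the end of the sweep.
\end{enumerate}

\noindent
Let $\bx^\infty=\lim_r\bx^r$. A lower bound for approximating $\bx^\infty$ is meaningful only if the scale of the problem is fixed. We call an instance {\it $C$-regular} if the following conditions hold.
\begin{itemize}
\item (A1) Every column of $E$ has Euclidean norm $1$. Every row and every column has at most $C$ non-zero entries.
\item (A2) All eigenvalues of $EE^T$ lie in $[1,C]$.
\item (A3) $\lambda=1$, $\by\in[1,2]^m$, and $\bx^r\in[0,1]^n$ for every $r$.
\end{itemize}
The first main result says that on such instances CCM can implement any selection rule computable in exponential time.

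\begin{thm}\label{thm:sim}
Let $\mathcal{M}$ be a deterministic Turing machine. There are positive rational constants $c,c_1,C$, depending only on $\mathcal{M}$, with the following property. Given integers $k\ge1$ and $T\ge2$, one can construct, in time polynomial in $k+\log T$, a rational $m\times n$ matrix $E$, a rational vector $\bar\by$ and an index $j^*$ such that:
\begin{enumerate}[(a)]
\item $k\le m<n\le C(k+\log T)$. Apart from at most three numbers of at most $Cn$ bits, the entries of $E$ and $\bar\by$ belong to a finite set depending only on $\mathcal{M}$.
\item Let $w\in\{0,1\}^k$ be an input on which $\mathcal{M}$ halts within $T$ steps, and put
$$
\by^w=\bar\by+c_1(w_1,\cdots,w_k,0,\cdots,0)^T.
$$
For every $\by\in\mathbb{R}^m$ with $\|\by-\by^w\|_\infty\le c$, the instance $(E,\by,1)$ is $C$-regular, Algorithm 1 reaches $\bx^\infty$ after finitely many sweeps, and
$$
x^\infty_{j^*}\ge c \ \mbox{ if $\mathcal{M}$ accepts $w$},\qquad x^\infty_{j^*}=0\ \mbox{ otherwise}.
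$$
\end{enumerate}
\end{thm}

\noindent
One design serves all inputs of length $k$. Part (b) also applies to noisy responses. If $\by-\by^w$ has centered Gaussian entries of variance at most $c^2/(4\log 2m)$, then by a union bound the conclusion holds with probability at least $1-1/(2m)$.

The proof has four steps. First, we insert unit vectors among the columns of the design. Each of them resets one residual at a chosen moment of the sweep, and this lets one coefficient react to another without affecting it in return. Second, we build an amplifier of arbitrary gain, which is compatible with columns of unit length because its parts move at different times. A fixed number of amplifiers can iterate the transition map of $\mathcal{M}$ without losing amplitude. Third, one coefficient that decreases slowly to zero drives a clock with exponentially many ticks. The ticks depend on its speed but not on its initial value, and this gives robustness in $\by$. Fourth, a chain of amplifiers raises the exponentially small answer to constant size.

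For the second result, define the size of a non-zero rational number as the total number of binary digits of its numerator and denominator. The size $L$ of a rational instance is $m+n$ plus the sizes of all non-zero entries of $E,\by,\lambda$. It is polynomially related to the usual encoding length. For $c>0$, the {\it $c$-selection problem} is the following: given a rational instance and an index $j$ for which either $x_j^\infty=0$ or $x_j^\infty\ge c$, decide which case holds. Running times refer to deterministic multitape Turing machines.

\begin{thm}\label{thm:complexity}
\begin{enumerate}[(a)]
\item Given a rational instance and an integer $p\ge1$, a vector within distance $2^{-p}$ of $\bx^\infty$ can be computed in time $2^{O(L)}p^{O(1)}$.
\item There are absolute constants $c,C>0$ such that the $c$-selection problem is EXPTIME-complete under polynomial-time reductions, even on $C$-regular instances. No deterministic algorithm solves it on all $C$-regular instances in time $O(2^{cL})$.
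\end{enumerate}
\end{thm}

\section{Cyclic coordinatewise minimization as a network of registers}\label{sec:registers}

\noindent
In this section and the next, $\lambda=1$. Let $A$ be an $m\times n_0$ matrix with columns of unit length. We call its coefficients $z_1,\cdots,z_{n_0}$ {\it registers}. Assign to each row $e$ a register $o(e)$, called its {\it owner}. Form $E$ by listing the columns of $A$ in order, and inserting immediately after column $i$ the $e^{th}$ unit vector of $\mathbb{R}^m$ for every $e$ with $o(e)=i$. These are the {\it reset columns}. Thus $n=n_0+m$ and $EE^T=I_m+AA^T$.

For registers $o$ and $i$, let $(o,i)$ be the set of registers updated strictly between an update of $o$ and the next update of $i$. In particular, $(i,i)$ contains all registers except $i$. Define
\begin{equation}\label{params}
K_{ij}=-\sum_{e:\ j\in(o(e),i)}A_{ei}A_{ej},\qquad
\eta_i=1-\sum_eA_{ei},\qquad
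\omega_i=\sum_{e:\ o(e)\ge i}A_{ei}(y_e-1).
\end{equation}
Put $\bz^0=\Delta\bz^0={\bf 0}$ and $\Delta\bz^r=\bz^r-\bz^{r-1}$, and consider for $r\ge1$ the recursion
\begin{equation}\label{network}
z_i^r=\left(z_i^{r-1}+I_i^r-\eta_i+\omega_i1_{\{r=1\}}\right)_+,\qquad
I_i^r=\sum_{j<i}K_{ij}\Delta z_j^r+\sum_{j>i}K_{ij}\Delta z_j^{r-1}.
\end{equation}
We call $I_i^r$ the {\it input} of register $i$ in sweep $r$. Note that $\by$ enters (\ref{network}) only in the first sweep.

\begin{lemma}\label{lem:transfer}
Let $\Gamma$ bound the $\ell_1$-norms of all rows and columns of $A$. Suppose that the solution of (\ref{network}) stays in $[0,Z]^{n_0}$, that $y_e\ge1+\Gamma Z$ for every $e$, and that $\Gamma^2Z+|\eta_i|+|\omega_i|\le2$ for every $i$. Then in Algorithm 1 the registers follow (\ref{network}). Each update of the $e^{th}$ reset column sets its coefficient to $y_e-1-(A\bz)_e\ge0$, where $\bz$ is the current vector of registers.
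\end{lemma}

\begin{pf}
We use induction over single updates. Let $\xi_e=(\by-E\bx)_e-1$. The $e^{th}$ reset column receives the coefficient $S_1(y_e-(A\bz)_e)$. Since $|(A\bz)_e|\le\Gamma Z$, this equals $y_e-1-(A\bz)_e$, and $\xi_e=0$ after the update.

Now consider the update of register $i$ in sweep $r$. If row $e$ has been reset before, the registers updated since its last reset are those in $(o(e),i)$. Hence $\xi_e=-\sum_{j\in(o(e),i)}A_{ej}\delta_j$, where $\delta_j$ is the latest increment of $z_j$. If row $e$ has not been reset, then $r=1$ and $o(e)\ge i$, and the same formula holds with $y_e-1$ added. Therefore $\sum_eA_{ei}\xi_e=I_i^r+\omega_i1_{\{r=1\}}$. The new value of the register is $S_1(1+t)$, where $t$ is the expression in parentheses in (\ref{network}). Since $|I_i^r|\le\Gamma^2Z$, we have $t\ge-2$, and so $S_1(1+t)=t_+$.
\end{pf}

\noindent
We use three kinds of rows. Their effects can be read from (\ref{params}).
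\begin{itemize}
\item A {\it link} from $j$ to $i$ is a row owned by $i$ whose only entries are $\alpha$ in column $i$ and $\alpha'$ in column $j$. It adds its {\it gain} $-\alpha\alpha'$ to $K_{ij}$, and adds nothing to $K_{ji}$. It acts in the same sweep if $j<i$, and one sweep later if $j>i$.
\item A {\it bus} on registers $i_1<\cdots<i_s$ is a row owned by $i_s$, with entry $1/8$ in these columns and zero elsewhere. It adds $-\kappa$ to $K_{i_li_{l'}}$ for all $l'<l$, and has no other effect on $K$. Here and below, $\kappa=1/64$.
\item A {\it private row} has a single non-zero entry, in the column of its owner. It has no effect on $K$.
\end{itemize}
The {\it load} of a register is the sum of the squares of its entries in links and buses. If the load is small, private rows can be added to obtain a unit column with $\eta_i=0$.

\begin{lemma}\label{lem:pad}
A finite list of rationals whose squares sum to at most $1/4$ can be extended to a finite list of rationals with sum $1$ and sum of squares $1$. The added entries can be taken to include two pairs $(1/4,-1/4)$.
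\end{lemma}

\noindent
The proof is given in the appendix. We also use Lindley's formula \cite{Lindley}, which follows by induction on $r$. If $z^1=U^1=0$ and $z^r=(z^{r-1}+U^r-U^{r-1})_+$ for $r\ge2$, then
\begin{equation}\label{lindley}
z^r=U^r-\min_{1\le s\le r}U^s.
\end{equation}
We refer to $U$ as the {\it cumulative input}.

\section{Simulation of a Turing machine}\label{sec:simulation}

\noindent
This section proves Theorem \ref{thm:sim}. The words ``bounded'' and ``fixed'', and the notation $O(\cdot)$, allow dependence on $\mathcal{M}$ only. For $w\in\{0,1\}^k$, let $\langle w\rangle=\sum_{j=1}^k(2w_j+1)4^{-j}$. The following lemma is a version of the simulation in \cite{SS}, and is proved in the appendix.

\begin{lemma}\label{lem:relu}
There are an integer $d$, a rational $d\times d$ matrix $W$, vectors $\bu',\bu''\in\{0,1\}^d$ and a constant $C_0$, depending only on $\mathcal{M}$, such that the sequence
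$$
\bu^0=\bu'+\langle w\rangle\bu'',\qquad \bu^{t+1}=(W\bu^t)_+
$$
stays in $[0,4]^d$. If $\mathcal{M}$ accepts $w$ within $T$ steps, then $u_1^t=1$ for one $t\le C_0(k+T)^2$, and $u_1^t=0$ for all other $t$. If $\mathcal{M}$ does not accept $w$, then $u_1^t=0$ for all $t$.
\end{lemma}

\noindent
Let $J$ be the least integer with $2^J\ge C_0(k+T)^2+2$.

The network will contain a register $h$, called the {\it reservoir}, and $k$ {\it data registers}. The reservoir has $\eta_h=\eta>0$, and all other registers have $\eta_i=0$. Let $\beta\in(0,1]$ be a rational constant, to be fixed at the end. A {\it run on $w$} is a sequence that satisfies (\ref{network}) for $r\ge2$, with $\bz^0={\bf 0}$ and with $\bz^1$ as follows. The reservoir, and each data register $j$ with $w_j=1$, holds an arbitrary value in $[\beta,2\beta]$. All other registers are empty, that is, equal to zero.

We begin with the basic component. Let $N$ be a large fourth power. An {\it amplifier} consists of registers $p_1,\cdots,p_N,q_1,\cdots,q_N,v$ in this order, a link of gain $-\kappa$ from $p_l$ to $q_l$ for each $l$, and a bus on $q_1,\cdots,q_N,v$. We call $v$ its output.

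A {\it window} is a set of consecutive sweeps. A register is {\it drained with strength $M$} in a window if it receives there additional non-positive inputs whose sum is at most $-M$. If it holds at most $M$ and has no other input, it then decreases monotonically to zero.

\begin{lemma}\label{lem:amp}
Start with an empty amplifier, and let outside inputs raise $p_1,\cdots,p_N$ monotonically to a common value $\rho\ge0$. Then, in $2N$ successive disjoint windows, drain $p_1,\cdots,p_N,q_1,\cdots,q_N$ in this order, each with strength $N\rho$. Suppose there is no other outside input, except for non-positive total inputs to empty registers $p_l$. Then $v$ stays at zero through the first $N$ windows, and rises monotonically to $N\kappa^2\rho$ during the last $N$ windows. All other registers end empty.
\end{lemma}

\begin{pf}
While the $p_l$ rise, the $q_l$ and $v$ have non-positive inputs and stay empty. In window $l\le N$, the register $p_l$ falls from $\rho$ to $0$. The registers $q_1,\cdots,q_{l-1}$ have no input, so $q_l$ rises to $\kappa\rho$. The registers $q_{l+1},\cdots,q_N,v$ have non-positive inputs and stay empty. After window $N$ we therefore have $\sum_lq_l=N\kappa\rho$ and $v=0$.

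Consider window $N+l$, and suppose inductively that $q_1,\cdots,q_{l-1}$ are empty. They have no input. If $\Delta q_l=-\delta\le0$ in a sweep of this window, induction on $l'$ gives
$$
\sum_{j\le l'}\Delta q_j=-(1-\kappa)^{l'-l}\delta\le0,\qquad l\le l'\le N.
$$
Indeed, the input of the next register on the bus is $-\kappa$ times this sum. It is non-negative and is therefore added in full. Thus $\sum_jq_j$ does not increase, and $v+\kappa\sum_jq_j$ is constant. In particular $q_l\le N\kappa\rho$ at the start of its window, so it is emptied. At the end, $v=N\kappa^2\rho$.
\end{pf}

\noindent
We say that a register $z$ {\it feeds} an amplifier with factor $G$ if it is linked to every $p_l$ with gain $-G/(N\kappa^2)$. For these links we use the entries $N^{-1/4}$ at $p_l$ and $G\kappa^{-2}N^{-3/4}$ at $z$. They add
\begin{equation}\label{feedload}
N^{-1/2}\ \mbox{ to the load of each $p_l$},\qquad G^2\kappa^{-4}N^{-1/2}\ \mbox{ to the load of $z$}.
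\end{equation}
Hence any factor is available at an arbitrarily small load. Below, each register feeds at most $d$ amplifiers, each amplifier is fed by at most $d$ registers, and each factor is $\kappa^{-2}$ or an entry of $W$. Fix $N$ so large that feeding contributes at most $1/16$ to any load.

The {\it processor} consists of $d$ amplifiers with registers $p_{i,l},q_{i,l},v_i$, for $1\le i\le d$. All the $p$'s come first in the update order, then all the $q$'s, then all the $v$'s. The output $v_j$ feeds amplifier $i$ with factor $W_{ij}$. These links act one sweep late. Put
$$
P=2N+3,\qquad M=4\kappa^{-2}\Big(1+\sum_{i,j}|W_{ij}|\Big).
$$
A {\it cycle} starting at sweep $r$ occupies $P$ sweeps, and supplies the input $-M$
\begin{itemize}
\item to every $v_i$ in sweep $r$;
\item to $p_{i,l}$ in sweep $r+1+l$, and to $q_{i,l}$ in sweep $r+1+N+l$, for all $i,l$;
\item to every $p_{i,l}$ in each of the sweeps $r+N+3,\cdots,r+2N+2$.
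\end{itemize}

\begin{lemma}\label{lem:proc}
Suppose that the empty processor receives, in one sweep, the input $u_i^0/(N\kappa^2)$ at each $p_{i,l}$, and later receives only non-overlapping cycles. After cycle number $t+1$ we have $\bv=\bu^t$, and all other registers are empty. Each $v_i$ is emptied in the first sweep of a cycle and is non-decreasing in the rest of it. Nothing moves between or after the cycles, and no register exceeds $4\kappa^{-2}$.
\end{lemma}

\begin{pf}
Suppose that $\bv=\bu^{t-1}$ and all other registers are empty before a cycle starting at sweep $r$. In sweep $r$ the $v_j$ drop to zero simultaneously. In sweep $r+1$, therefore, $p_{i,l}$ becomes $(W\bu^{t-1})_i/(N\kappa^2)$ if this number is positive, and stays empty otherwise. That is, $p_{i,l}=u_i^t/(N\kappa^2)$. In the first cycle the same holds with $t=0$, by assumption.

Now apply Lemma \ref{lem:amp} to each amplifier, with the single sweeps $r+2,\cdots,r+2N+1$ as windows. The strength $M\ge4\kappa^{-2}$ is sufficient. The $v_j$ rise only in sweeps $r+N+2,\cdots,r+2N+1$, by at most $4$. One sweep later this gives each $p_{i,l}$ an input of at most $M$, which is offset by the last part of the cycle. So the $p_{i,l}$ stay empty, as Lemma \ref{lem:amp} requires. All increments vanish in sweep $r+2N+2$, and hence until the next cycle.
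\end{pf}

\noindent
Next we derive timing signals from the reservoir, which is placed last in the update order and has no input. In a run, $h^r=(b-(r-1)\eta)_+$ for $r\ge1$, where $b\in[\beta,2\beta]$. Define
$$
\tau_a=\frac{b}{2^a\eta},\qquad \varphi_a(r)=\min\left(1,\frac{r-2}{\tau_a}\right)\qquad(a\ge0,\ r\ge2).
$$
Let $Q\ge1$ be an integer, and let $\theta\in(0,1)$ be the square of a rational number; both are chosen later. Put $\nu=1/(8N+4)$ and $\alpha_l=1/2+l\nu$, so that $\alpha_{4N+2}=1$.

The {\it trunk} consists of registers $h_0,s_0,\cdots,h_{Q-1},s_{Q-1}$, in this order. It is followed by the {\it timers}: first the registers $H_{a,l}$ for $1\le l\le4N+2$, then the registers $g_{a,l}$ for $0\le l\le2N$, where $0\le a<Q$. We specify their incoming links by listing the cumulative inputs, whose coefficients are the gains.
$$
\begin{array}{l|l}
\mbox{register}&\mbox{cumulative input at sweep } r\\ \hline
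h_0&\kappa h^{r-1}\\
s_a&-\kappa h_a^r\\
h_{a+1}&\kappa^2h_a^r-\kappa s_a^r\\
H_{a,l}&\theta\alpha_l\kappa^{-1}h_a^r-\theta(1-\alpha_l)\kappa^{-2}s_a^r\\
g_{a,l}&\theta H_{a,2l+1}^r-\theta H_{a,2l+2}^r
\end{array}
$$

\begin{lemma}\label{lem:timers}
In every run the following hold.
\begin{enumerate}[(a)]
\item For $r\ge2$, we have $h_a^r=\kappa^{2a+1}b(1-\varphi_a(r))$ and $s_a^r=\kappa^{2a+2}b\,\varphi_a(r)$.
\item The register $g_{a,l}$ rises monotonically from $0$ to $\nu\theta^2\kappa^{2a}b$, and moves only in the window
$$
\mathcal{W}_{a,l}=\{r:\ \alpha_{2l+1}\tau_a<r-2<\alpha_{2l+2}\tau_a+1\}.
$$
\item If $\nu\tau_{Q-1}\ge1$, these windows are disjoint and come after sweep $\tau_Q$. They occur in order of decreasing $a$, and for each $a$ in order of increasing $l$.
\end{enumerate}
\end{lemma}

\begin{pf}
By (\ref{lindley}), if $U^2\ge0$ and $U$ is non-increasing from sweep $2$ on, then $z^r=(U^r)_+$. If $U^2\le0$ and $U$ is non-decreasing from sweep $2$ on, then $z^r=U^r-U^2$ for $r\ge2$.

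The first rule gives the formula for $h_0$, and the second gives $s_a$ from $h_a$. The cumulative input of $h_{a+1}$ is $\kappa^{2a+3}b(1-2\varphi_a)$, and $(1-2\varphi_a)_+=1-\varphi_{a+1}$. This proves (a) by induction.

The first rule also gives $H_{a,l}=\theta\kappa^{2a}b(\alpha_l-\varphi_a)_+$. Hence the cumulative input of $g_{a,l}$ equals $-\nu\theta^2\kappa^{2a}b$ at sweep $2$, rises to zero as $\varphi_a$ crosses $[\alpha_{2l+1},\alpha_{2l+2}]$, and is otherwise constant. The second rule gives (b). Part (c) follows from $\nu\tau_a\ge1$ and $\tau_{a+1}=\tau_a/2$.
\end{pf}

\noindent
Let $\sigma(r)=\Delta s_0^r/(\kappa^2\eta)$. This sequence vanishes for $r\le2$, equals $1$ for $3\le r\le\tau_0+2$, and is non-negative and non-increasing for $r\ge3$. Its sum is $\tau_0$. We use it to read the input and to generate the cycles. For the moment we ignore loads; they are reduced afterwards by a change of units.

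\begin{lemma}\label{lem:clock}
There is a network, called the controller, with the following properties.
\begin{enumerate}[(a)]
\item It contains the data registers, and consists of $O(k+J)$ blocks of bounded size. Its links form an acyclic graph and have gains in a fixed finite set of rationals. Each link ends in the block where it starts or in the next one. The first block receives $\sigma$, and the last block is linked to the processor.
\item Suppose that $\tau_0\ge7P^J$. Suppose also that after sweep $1$ the data registers with $w_j=1$ hold at least $1$, and the other registers of the controller are empty. Then the processor receives the inputs described in Lemma \ref{lem:proc}, with exactly $2^J$ cycles, all completed by sweep $7P^J$. The data registers never increase after sweep $1$, and no other register of the controller exceeds $\tau_0$.
\end{enumerate}
\end{lemma}

\begin{pf}
Call a non-negative sequence a {\it signal} if it is the sequence of increments of a register for $r\ge2$. A register with non-negative inputs has increments equal to its inputs. So any linear combination of increments of existing registers which is non-negative becomes a signal when one register is appended. A signal can also be delayed by one sweep: append two registers, copy the signal into the second, and link the second to the first with gain $1$.

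{\it A pulse.} A register with input $\sigma(r)-2\sigma(r-1)$ holds $1$ after sweep $3$ and is empty at all other times. Link it to a new register with gain $-1$. By (\ref{lindley}), the increments of the new register form the signal $\pi(r)=1_{\{r=4\}}$.

{\it Reading $w$.} Give each data register the input $-\pi$. Its increments for $r\ge2$ are then exactly $-w_j\pi$, whatever its precise initial value. Starting from $\zeta_{k+1}=0$, we can thus form the signals
$$
\zeta_j=\tfrac14\left(\zeta_{j+1}+\pi+2w_j\pi\right),\qquad j=k,\cdots,1.
$$
This gives $\zeta_1=\langle w\rangle\pi$. Links from $\pi$ and $\zeta_1$ with gains $u_i'/(N\kappa^2)$ and $u_i''/(N\kappa^2)$ supply the initial input of $p_{i,l}$ in sweep $4$.

{\it Intervals.} Let a signal $\chi$ be the indicator of a union of intervals of $D$ sweeps each. Let $\mu D$ be a positive integer, and suppose that the gaps between the intervals contain at least $\mu D$ sweeps. Let $\Phi_\mu\chi$ be the indicator of the $\mu D$ sweeps immediately following each interval, and assume that $\sigma=1$ on the supports of $\chi$ and $\Phi_\mu\chi$. A register $z$ with input $\chi-(\sigma-\chi)/\mu$ rises to $D$ on each interval, returns to zero in the next $\mu D$ sweeps, and is otherwise empty. Hence $\Phi_\mu\chi=\mu(\chi-\Delta z)$ is a signal.

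{\it The clock.} Apply $\Phi_P$ to $\pi$ a total of $J$ times. The result $\chi_0$ is the indicator of a single interval of length $P^J$, which starts after sweep $4$ and by sweep $3+P^J$. For $0\le j<J$ define
$$
\chi_{j+1}=\Phi_{1/P}\chi_j+\Phi_{1/P}\Phi_1\chi_j.
$$
We claim that $\chi_j$ consists of $2^j$ intervals of length $D_j=P^{J-j}$, whose starting points are at least $PD_j$ apart. Indeed, an interval of $\chi_j$ starting at $r$ produces intervals of $\chi_{j+1}$ starting at $r+D_j$ and $r+2D_j$. All these starting points are at least $D_j=PD_{j+1}$ apart. The claim also verifies the gap conditions.

Thus $\chi_J$ consists of $2^J$ unit pulses, at least $P$ apart. The last occurs by sweep $3+P^J+2\sum_{j<J}D_j\le3+4P^J$, and no interval used in the construction ends later. So $\sigma=1$ wherever it was required. Delayed copies of $\chi_J$, with delays $0,\cdots,P-1$, linked to the processor with gain $-M$, produce one cycle for each pulse. The cycles end by sweep $7P^J$.

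Let each step above form a block, together with copies of those of $\sigma,\pi,\zeta_1$ that are needed later. This gives (a). Apart from the data registers, each register holds at most $\tau_0$ if it accumulates a copy of $\sigma$, and at most $7P^J$ otherwise. This completes (b).
\end{pf}

\noindent
We now change units. Multiplying the contents of registers by positive numbers preserves the form of (\ref{network}) for $r\ge2$, if each gain is multiplied by the ratio of the numbers at its receiver and its sender. Label the registers of the controller $1,\cdots,\ell-1$, block by block, so that labels increase along links. Give $s_0$ the label $0$, and give all processor registers the label $\ell$. Note that $\ell=O(k+J)$. A register with label $i\ge1$ is given the unit $\kappa^2\eta\theta^i$. This means that its actual content is this number times the content described in Lemmas \ref{lem:proc} and \ref{lem:clock}. The gains inside the processor are unchanged. Each link entering the controller, lying inside it or leaving it has its gain multiplied by $\theta^j$, with $j\ge1$ bounded.

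The last component is the {\it output chain}. It begins with a register $o_Q$, which has a link of gain $-\kappa$ from $v_1$. For $a=Q-1,\cdots,0$ in this order, it continues with an amplifier whose output is called $o_a$ and which is fed by $o_{a+1}$ with factor $\kappa^{-2}$. Add links of gain $-\theta$ from $g_{a,0}$ to $o_{a+1}$, and from $g_{a,1},\cdots,g_{a,2N}$ to the registers $p_1,\cdots,p_N,q_1,\cdots,q_N$ of this amplifier, respectively. The complete update order is: trunk, timers, controller, processor, output chain, reservoir.

We can now bound the loads. The links entering trunk registers, the links inside amplifiers and the link from $v_1$ to $o_Q$ have gains at most $\kappa$ in absolute value. Give each of them the entry $1/8$ at its receiver. Every register lies in at most four of these links and the buses, so they contribute at most $1/16$ to its load. Feeding contributes at most $1/16$. Every other link has gain $G\theta^j$, where $j\ge1$ and $(G,j)$ lies in a fixed finite set independent of $\theta$. Give it the entries $\theta^{1/2}$ and $-G\theta^{j-1/2}$. Each register lies in a bounded number of these links, so we can fix $\theta$ so small that they contribute at most $1/8$. All loads are then at most $1/4$. Moreover, the list of entries of each register belongs to a fixed finite family of lists, which does not depend on $\beta,Q$ or $\eta$.

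It remains to choose $Q$ and $\eta$. Put
$$
\gamma_0=\nu\theta^3\kappa^2\beta,\qquad \bar\eta=\gamma_0\kappa^{2Q-3}\theta^{-\ell},
$$
where $Q\ge1$ is the least integer for which $2^Q\bar\eta\le\beta/(7P^J)$. Since $2\kappa^2<1$, we have $Q=O(k+J)$. Let $\eta$ be the largest number of the form $2^s/(4^s+1)$, with $s$ a non-negative integer, that does not exceed $\bar\eta$. Consecutive numbers of this form differ by a factor of at most $2$, and the first is $1/2>\bar\eta$. Hence $\eta\ge\bar\eta/2$ and $s=O(Q)$. We obtain
\begin{equation}\label{choices}
\tau_Q\ge7P^J,\qquad \eta\le\beta/7,\qquad \gamma:=\kappa^{3-2Q}\theta^\ell\eta\in[\gamma_0/2,\gamma_0].
\end{equation}

\begin{lemma}\label{lem:run}
Suppose that $\mathcal{M}$ halts on $w$ within $T$ steps. In every run on $w$, all registers stay in $[0,2\beta]$ and are eventually constant. The final value of $o_0$ is $\gamma$ if $\mathcal{M}$ accepts $w$, and $0$ otherwise.
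\end{lemma}

\begin{pf}
Let $\phi=1$ if $\mathcal{M}$ accepts $w$, and $\phi=0$ otherwise. The units of the data registers are smaller than $\beta$, and $\tau_0\ge7P^J$. So Lemmas \ref{lem:clock} and \ref{lem:proc} apply, and the processor passes through $\bu^0,\cdots,\bu^{2^J-1}$ by sweep $\tau_Q$. If $\phi=0$, then $v_1$ is always empty. If $\phi=1$, it rises once to one processor unit, is emptied in the next cycle, and stays empty. By (\ref{lindley}), the register $o_Q$ rises monotonically to $\kappa^3\eta\theta^\ell\phi=\kappa^{2Q}\gamma\phi$ by sweep $\tau_Q$.

Since $\nu\tau_{Q-1}\ge14P\nu\ge1$, Lemma \ref{lem:timers}(c) applies. Suppose that $o_{a+1}$ has risen monotonically to $\kappa^{2a+2}\gamma\phi$ before the window $\mathcal{W}_{a,0}$. Up to then the amplifier that it feeds has received only non-positive inputs, and is empty. Each $g_{a,l}$ drains its target in $\mathcal{W}_{a,l}$ with strength
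$$
\nu\theta^3\kappa^{2a}b\ \ge\ \kappa^{2a-2}\gamma.
$$
Thus $o_{a+1}$ is emptied in $\mathcal{W}_{a,0}$, and the registers $p_l$ rise monotonically to $\rho=\kappa^{2a-2}\gamma\phi/N$. By Lemma \ref{lem:amp}, the output $o_a$ rises monotonically to $\kappa^{2a}\gamma\phi$ during the next $2N$ windows. By induction $o_0$ reaches $\gamma\phi$, and it is never drained. Once the reservoir is empty and the last delayed copy of $\sigma$ has ended, nothing moves.

The reservoir and the data registers do not increase after sweep $1$. The trunk and the timers hold at most $b$. The other controller registers hold at most $\eta\tau_0=b$. The processor registers hold at most $4\eta\le\beta$, and those of the output chain hold at most $\kappa^{-2}\gamma\le\beta$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:sim}]
Extend each list in the fixed finite family by Lemma \ref{lem:pad}, once and for all. For every register, place the added entries in new private rows. The resulting matrix $A$ has unit columns with sum $1$, and has a bounded number of non-zero entries in each row and column. Let $\Gamma\ge1$ be a fixed integer bounding the $\ell_1$-norms of its rows and columns. It does not depend on $\beta$, so we may now set $\beta=1/(30\Gamma^2)$.

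In the column of the reservoir, replace one of the two pairs $(1/4,-1/4)$ by
$$
\tfrac14\left(\cos\psi-\sin\psi,\ -\cos\psi-\sin\psi\right),\qquad
\cos\psi=\frac{4^s-1}{4^s+1},\quad \sin\psi=2\eta.
$$
The column keeps unit length, its $\ell_1$-norm does not increase, and its sum becomes $1-\eta$. So the numbers $\eta_i$ in (\ref{params}) are the required ones. Form $E$ as in Section \ref{sec:registers}, and let $j^*$ be the index of $o_0$. Then $n=O(k+J)=O(k+\log T)$, and (A1) holds. Since $\|A\|\le\Gamma$, so does (A2).

To define $\bar\by$, start with all entries equal to $1+3\Gamma\beta$. Then $|\omega_i|\le3\Gamma^2\beta$. For each $i$, raise the response in a private row with entry $-1/4$, by at most $24\Gamma^2\beta$, so that $\omega_i=-3\Gamma^2\beta$. Raising the response in a private row with entry $1/4$ by
$$
c_1=(6+12\Gamma^2)\beta
$$
then changes $\omega_i$ to $3\beta/2$. Make this last change for the reservoir, and call the result $\bar\by$. Number the rows so that the corresponding private rows of the data registers are rows $1,\cdots,k$. Only two entries of $E$ and one entry of $\bar\by$ depend on $\eta$, and they have $O(Q)$ bits. The construction takes polynomial time, and (a) follows.

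Let $c=\min(\beta/(4\Gamma),\gamma_0/2)$, and suppose that $\|\by-\by^w\|_\infty\le c$. Call the reservoir and the data registers with $w_j=1$ {\it charged}. Then $\omega_i$ is within $\beta/4$ of $3\beta/2$ for charged registers, and within $\beta/4$ of $-3\Gamma^2\beta$ for the others. We examine the first sweep of (\ref{network}) by induction on $i$. Since the earlier registers lie in $[0,2\beta]$, we have $|I_i^1|\le2\Gamma^2\beta$, so an uncharged register stays empty. A charged register has no link from another charged register. Hence its input is zero, and it takes the value $\omega_i-\eta_i\in[\beta,2\beta]$. The solution of (\ref{network}) is therefore a run on $w$, and Lemma \ref{lem:run} applies to it.

Finally, take $Z=2\beta$. We have
$$
1+\Gamma Z\le y_e\le1+28\Gamma^2\beta,\qquad \Gamma^2Z+|\eta_i|+|\omega_i|\le6\Gamma^2\beta\le2.
$$
By Lemma \ref{lem:transfer}, Algorithm 1 follows this run. The coefficients of the reset columns lie in $[0,30\Gamma^2\beta]=[0,1]$, which gives (A3), and they become constant once the registers do. Part (b) now follows from Lemma \ref{lem:run} and (\ref{choices}).
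\end{pf}

\noindent
{\it Remark} On these instances a minimizer can be written down directly. Set all registers to zero, and give the $e^{th}$ reset column the coefficient $y_e-1$. The residual is then the vector of ones, and the optimality conditions hold because every column sums to $1$ or $1-\eta$. The difficulty lies entirely in the choice made by the algorithm.

\section{Complexity analysis for the limit}\label{sec:complexity}

\noindent
We now consider an arbitrary rational instance of size $L$. All implied constants in the next lemma and in the proof of Theorem \ref{thm:complexity}(a) are absolute. Put $\delta(\bx)=f(\bx)-\min f$.

We need two facts. First, let $B$ be a matrix whose non-zero entries have total size $O(L)$. The product of their denominators is at most $2^{O(L)}$ and is a common denominator of all minors of $B$. Also, each minor is at most $\prod_{i,j}(1+|B_{ij}|)\le2^{O(L)}$ in absolute value.

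Second, we use Hoffman's bound in the form of \cite[Theorem 10.5]{Schrijver}. Suppose that $B$ has $n$ columns, and that the inverse of every non-singular submatrix of $B$ has entries at most $\Theta$ in absolute value. If the system $B\bx\le{\bf b}$ is consistent, then every $\bx$ is within $\ell_\infty$-distance $n\Theta\|(B\bx-{\bf b})_+\|_\infty$ of a solution.

\begin{lemma}\label{lem:growth}
There is a number $\Lambda$ with $1\le\Lambda\le2^{O(L)}$ such that $\mathrm{dist}(\bx,\mathcal{X}^*)^2\le\Lambda\,\delta(\bx)$ whenever $f(\bx)\le f({\bf 0})$.
\end{lemma}

\begin{pf}
Let $\bx^*$ be a minimizer with minimal support $S$. The submatrix $E_S$ has independent columns. Otherwise $f$ would be locally affine, and hence constant, along a null vector of $E_S$, and we could move along it until a coordinate vanished. The optimality conditions give
$$
\begin{pmatrix}I_m&E_S\\E_S^T&0\end{pmatrix}
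\begin{pmatrix}\by-E\bx^*\\ \bx^*_S\end{pmatrix}
=\begin{pmatrix}\by\\ \lambda\,\mathrm{sign}(\bx^*_S)\end{pmatrix},
$$
and the matrix is non-singular. By Cramer's rule, the entries of $\by-E\bx^*$ have a common denominator at most $2^{O(L)}$. Put $d_j^*=E_{\cdot j}^T(\by-E\bx^*)\in[-\lambda,\lambda]$. Each of the numbers $\lambda\pm d_j^*$ is then either zero or at least $2^{-O(L)}$.

Since $d_j^*x_j^*=\lambda|x_j^*|$, expanding the square gives
$$
\delta(\bx)=\frac12\|E\bx-E\bx^*\|^2+\sum_j\left[(\lambda-d_j^*)(x_j)_++(\lambda+d_j^*)(-x_j)_+\right].
$$
Hence $\mathcal{X}^*$ is defined by the conditions $E\bx=E\bx^*$, $x_j\le0$ if $d_j^*<\lambda$, and $x_j\ge0$ if $d_j^*>-\lambda$. A point $\bx$ violates each of these by at most $\sqrt{2\delta(\bx)}+2^{O(L)}\delta(\bx)$. For this system $\Theta\le2^{O(L)}$, by the bounds on minors. The result follows from Hoffman's bound and $\delta(\bx)\le f({\bf 0})\le2^{O(L)}$.
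\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:complexity}]
(a) Let $\delta_r=\delta(\bx^r)$ and $\mu=\min_j\|E_{\cdot j}\|^2\ge2^{-2L}$. Since $f$ is $\mu$-strongly convex along each coordinate,
\begin{equation}\label{descent}
\delta_{r-1}-\delta_r\ge\frac\mu2\|\bx^r-\bx^{r-1}\|^2.
\end{equation}
Let $\bx^{r,j}$ be the vector just after the $j^{th}$ update of sweep $r$. By the optimality of these updates, the vector with entries $E_{\cdot j}^TE(\bx^r-\bx^{r,j})$ is a subgradient of $f$ at $\bx^r$. Its norm is at most $\|E\|_F^2\|\bx^r-\bx^{r-1}\|$, where $\|\cdot\|_F$ is the Frobenius norm. Convexity and Lemma \ref{lem:growth} give $\delta_r\le\|E\|_F^2\|\bx^r-\bx^{r-1}\|\sqrt{\Lambda\delta_r}$. With (\ref{descent}), this yields
$$
\delta_r\le\frac{2\Lambda\|E\|_F^4}{\mu}(\delta_{r-1}-\delta_r).
$$
Hence $\delta_r\le(1-2^{-O(L)})^r\delta_0$. Summing the resulting bounds on the steps in (\ref{descent}), we get $\|\bx^r-\bx^\infty\|\le2^{-p}$ after $r=2^{O(L)}p$ sweeps.

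Each update replaces a coordinate by one of three affine functions of the other coordinates. The coefficients of all these functions have a common denominator $D$ with polynomially many bits. After $t$ updates the vector $D^t\bx$ is integral, and $\|\bx\|_1\le f({\bf 0})/\lambda$. So $r$ sweeps can be carried out exactly in time polynomial in $r$ and $L$.

(b) By (a), the selection problem can be solved in exponential time. Let $\mathcal{M}$ decide an EXPTIME-complete language in time $T=2^{\mathrm{poly}(k)}$. The map $w\mapsto(E,\by^w,1,j^*)$ of Theorem \ref{thm:sim} is a polynomial-time reduction to the selection problem on regular instances.

By the time hierarchy theorem \cite{HS}, some language is decidable in time $O(2^{3k})$ but not in time $O(2^k)$. For a machine deciding it, Theorem \ref{thm:sim}(a) gives instances of size $L\le C'k$ for a constant $C'$. An algorithm solving them in time $O(2^{L/C'})$ would decide the language in time $O(2^k)$, which is impossible. It remains to take $c\le1/C'$ small enough, and $C$ large enough, for both machines.
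\end{pf}

\section{Applications}\label{sec:applications}

\subsection{Implicit regularization}

\noindent
One often tries to describe the solution chosen by an algorithm as the minimizer over $\mathcal{X}^*$ of a secondary criterion, such as a norm. For CCM, no such description can be both generally valid and efficiently computable, even if the criterion depends on the data and on the update order.

\begin{thm}\label{thm:rule}
Let $c,C$ be as in Theorem \ref{thm:complexity}(b). Suppose that a rule $\hat\bx=\hat\bx(E,\by)$ satisfies $\|\hat\bx-\bx^\infty\|_\infty\le c/4$ on all rational $C$-regular instances. Then $\hat\bx$ cannot be computed to $\ell_\infty$-accuracy $c/8$ in deterministic time $2^{o(L)}$. It cannot be so computed with polynomial memory unless $\mathrm{PSPACE}=\mathrm{EXPTIME}$.
\end{thm}

\begin{pf}
The computed value of $\hat x_j$ is within $3c/8$ of $x_j^\infty$. Comparing it with $c/2$ solves the $c$-selection problem, so Theorem \ref{thm:complexity}(b) applies.
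\end{pf}

\noindent
The iterates on the hard instances are non-negative. So the same conclusion holds for cyclic coordinate descent on $\frac12\|\by-E\bx\|^2+\sum_jx_j$ over the non-negative orthant, which belongs to the setting of \cite{LT}.

Without a penalty or constraints, the limit is easy to compute. Let $\lambda=0$, and let $B$ be the lower triangular part of $E^TE$, including the diagonal. Then $B(\bx^{r+1}-\bx^r)=E^T(\by-E\bx^r)$, so the limit is a least squares solution for which $B\bx$ lies in the range of $E^T$. These linear conditions determine it, because $\bd^TB\bd=\frac12\sum_j\|E_{\cdot j}\|^2d_j^2$ whenever $E\bd={\bf 0}$.

\subsection{Comparison with random coordinatewise minimization}

\noindent
It is noted in \cite{KR} that random coordinate selection is easier to analyze than cyclic selection. The limits show a related difference. By Theorem \ref{thm:rule}, unless $\mathrm{PSPACE}=\mathrm{EXPTIME}$, no implementation of Algorithm 1 that stores polynomially many digits can always approximate $\bx^\infty$. For the random order, polynomially many digits are enough.

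Let the indices $j_1,j_2,\cdots$ be independent and uniform on $\{1,\cdots,n\}$. Let $\bx^{(t)}$ be obtained from zero by exact minimization over the coordinates $j_1,\cdots,j_t$ in turn. Let $\hat\bx^{(t)}$ be obtained from the same indices, with each new coordinate rounded by a fixed rule.

\begin{thm}\label{thm:random}
There is an absolute constant $C$ with the following property. Consider a rational instance of size $L$ with unit columns, and let $0<\epsilon<1/2$. Then $\bx^{(t)}$ converges almost surely to a random minimizer $\tilde\bx$. If $t=\lceil2^{CL}\log(1/\epsilon)\rceil$ and each rounding error is at most $\epsilon/(3t)$, then $\mathbb{E}\|\hat\bx^{(t)}-\tilde\bx\|^2\le\epsilon^2$. In particular, rounding to $O(L+\log(1/\epsilon))$ binary places suffices.
\end{thm}

\noindent
The proof is given in the appendix. The convergence part is a standard argument, as in \cite{RT}. The stability part uses a two-trajectory version of the Lyapunov function in \cite{LX}.

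\section*{Appendix}

\begin{pf}[Proof of Lemma \ref{lem:pad}]
Let $t$ be the sum of the list. Append $D$ copies of $(1-t)/D$, with $D$ so large that $(1-t)^2/D\le1/4$. Append also two pairs $(1/4,-1/4)$. The sum is now $1$, and the sum of squares is a rational $t'\le3/4$. By Lagrange's four-square theorem, $(1-t')/2=a_1^2+\cdots+a_4^2$ with rational $a_i$. Append the pair $(a_i,-a_i)$ for each non-zero $a_i$.
\end{pf}

\begin{pf}[Proof of Lemma \ref{lem:relu}]
By the standard simulation, $\mathcal{M}$ can be replaced by a machine with two binary stacks, which starts with $w$ on the first stack and the second empty, and needs $O((k+T)^2)$ steps to imitate $T$ steps. For each non-halting state and each pair of top symbols ($0$, $1$ or empty) there is one rule. A rule specifies the new state, and pushes, pops or leaves alone each stack. There is a single accepting state, and halting states have no rules.

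Represent a stack with contents $w'$, read from the top, by $\zeta=\langle w'\rangle$. Then $\zeta=0$ if the stack is empty, $\zeta\in[1/4,1/2)$ if its top is $0$, and $\zeta\in[3/4,1)$ if its top is $1$. The indicators of a non-empty stack and of top symbol $1$ are
$$
(4\zeta)_+-(4\zeta-1)_+\qquad\mbox{and}\qquad(4\zeta-2)_+-(4\zeta-3)_+.
$$
Pushing the symbol $a$ maps $\zeta$ to $(\zeta+2a+1)/4$, and popping it maps $\zeta$ to $4\zeta-2a-1$. These affine maps are at most $4$ on $[0,1]$.

A configuration vector consists of the constant $1$, the indicators of the states, and the two stack values. One step of the machine is a composition of four maps, each of which is a linear map followed by the positive part. Each map copies the constant $1$ and any non-negative coordinates that are needed later.
\begin{enumerate}
\item Compute $(4\zeta-j)_+$ for $j=0,1,2,3$ and for both stacks.
\item For each rule $R$, compute $\chi_R=(\iota_0+\iota_1+\iota_2-2)_+$, where $\iota_0,\iota_1,\iota_2$ are the indicators of its state and its two top symbols. Thus $\chi_R=1$ if $R$ applies, and $\chi_R=0$ otherwise.
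\item For each rule and each stack, compute $(F(\zeta)-4(1-\chi_R))_+$, where $F$ is the affine action of $R$ on that stack. This is the new stack value if $\chi_R=1$, and zero otherwise.
\item Obtain the new stack values and state indicators by summing over the appropriate rules.
\end{enumerate}
All coordinates lie in $[0,4]$. After a halting configuration, all state indicators and stack values become zero and remain zero.

Let $W$ be the block-cyclic matrix formed from these four linear maps. Let $\bu^0$ have the initial configuration in its first block and zeros elsewhere. Then only block number $t$ modulo $4$ of $\bu^t$ is non-zero, where the first block has number $0$. Take the first coordinate to be the indicator of the accepting state in that first block.
\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:random}]
Fix $\bx$ with $f(\bx)\le f({\bf 0})$. Since the columns have unit length, the sum over $j$ of the decreases obtained by minimizing over coordinate $j$ alone equals $-\min\Psi$, where
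$$
\Psi(\bd)=(E\bx-\by)^TE\bd+\tfrac12\|\bd\|^2+\lambda\|\bx+\bd\|_1-\lambda\|\bx\|_1.
$$
Let $\bx^*$ be the point of $\mathcal{X}^*$ nearest to $\bx$. By convexity and Lemma \ref{lem:growth}, $\Psi((\bx^*-\bx)/\Lambda)\le-\delta(\bx)/(2\Lambda)$. Hence
$$
\mathbb{E}\,\delta(\bx^{(t)})\le\left(1-\frac1{2n\Lambda}\right)^t\delta({\bf 0}).
$$
Since $\|\bx^{(t+1)}-\bx^{(t)}\|^2\le2\delta(\bx^{(t)})$, the steps decay geometrically in root mean square. So $\bx^{(t)}$ converges almost surely to a minimizer $\tilde\bx$. If $C$ is large enough, then $(\mathbb{E}\|\bx^{(t)}-\tilde\bx\|^2)^{1/2}\le\epsilon/2$ for the stated $t$.

Now apply the exact update of coordinate $j$ to two arbitrary points whose difference is $\bd$. Let the $j^{th}$ entry of the difference become $d_j+a$, and put $g_j=(E^TE\bd)_j$. The optimality conditions and the monotonicity of the subdifferential of $|\cdot|$ give $(a+g_j)(d_j+a)\le0$. The quantity $V(\bd)=\|\bd\|^2+\|E\bd\|^2$ therefore changes by
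$$
2a(d_j+g_j)+2a^2=2(a+g_j)(d_j+a)-2g_jd_j\le-2g_jd_j.
$$
The average of the right-hand side over $j$ is $-2\|E\bd\|^2/n\le0$. So a random exact update does not increase the expected value of $V$. A rounding error changes the norm $V^{1/2}$ by at most $\sqrt2\,\epsilon/(3t)$. By Minkowski's inequality,
$$
\left(\mathbb{E}\,V(\hat\bx^{(t)}-\bx^{(t)})\right)^{1/2}\le\sqrt2\,\epsilon/3\le\epsilon/2.
$$
Adding the two error bounds completes the proof.
\end{pf}

\end{document}
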